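# Exact High-Probability Bounds for Polyak Averaging with Several Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration bounds for averaged stochastic approximation are usually proved for operators with one globally attracting fixed point. We ask what the distribution of the averaged error looks like when the operator also has unstable fixed points, which the iterates avoid almost surely. For step sizes of order $k^{-\xi}$ with $1/2<\xi<1$ and subgaussian martingale noise, we find the $(1-\delta)$-quantile of the error, with its exact leading constant and in any norm, throughout the range $1\ll\log(1/\delta)\ll k^\xi$. The Gaussian prediction holds until $\log(1/\delta)$ reaches order $k^{(1-\xi)/(1+\xi)}$. Well past that point, and until it saturates, the quantile is asymptotic to $\kappa\log^{1/(1-\xi)}(1/\delta)/k$. The constant $\kappa$ depends on neither the law nor the size of the noise. It solves a finite-dimensional problem over chains of unstable fixed points. We also prove a finite-time bound of the same order for all $k$ and $\delta$.

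## 1. Introduction

Stochastic approximation (SA) looks for a fixed point of an operator $\bar F$ from noisy evaluations $F(\cdot,w)$, through the recursion
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kF(x_k,w_{k+1}),\qquad \alpha_k=\frac{\alpha}{(k+h)^\xi}.\tag{1}$$
Polyak–Ruppert averaging [17] reports
$$y_k=\frac1{k+1}\sum_{i=0}^kx_i .$$

Khodadadian and Zubeldia [12] showed how to turn a concentration bound for the iterates into one for $y_k$. Their step sizes do not depend on the confidence level, so their bound covers the whole distribution of the error. It consists of a subgaussian leading term and higher order terms with heavier tails. Their assumptions allow several fixed points, and they name non-convex gradient descent as an example, but their applications are all contractions.

This leaves a natural question: *what do the other fixed points do to the distribution of the averaged error?* The central limit theorem does not see them. However, a run that spends its first $m$ iterations near an unstable fixed point keeps an error of order $m/k$ in its average, long after the iterates have converged.

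### 1.1 Our Contributions

Let $x_\infty$ be the limit of the iterates, $L=\log(1/\delta)$ and $p=1/(1-\xi)$. For $1\ll L\ll k^{1-\xi}$, we prove that the $(1-\delta)$-quantile of $\|y_k-x_\infty\|_c$ is asymptotic to
$$\max_{a}\ \max_{\|v\|_c^*\le1}\ \max_{0\le t\le1}\left\{\sqrt{\frac{2(1-t)L\;v^\top\Gamma_av}{k}}+\kappa_a(v)\frac{(tL)^p}{k}\right\}.\tag{2}$$
Here $a$ ranges over the stable fixed points, $\Gamma_a$ is the Polyak–Ruppert covariance at $a$, and $\|\cdot\|_c^*$ is the dual of an arbitrary norm $\|\cdot\|_c$. The function $\kappa_a$ is determined by $\bar F$ and the step sizes alone.

Formula (2) follows from a large deviation theorem for the error vector, which covers all scales up to $L=o(k^\xi)$. The operator need not come from a gradient, and the noise may be state dependent or discrete. We also show that the most likely way to a large error can involve long stays at several unstable fixed points in succession.

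## 2. Related Work

**Concentration of averaged SA.** High-probability bounds are known for linear SA [14], and for contractive SA by combining [12] with bounds on the iterates [6, 1]. Kong and Srikant [13] derive concentration for nonlinear SA from Wasserstein estimates. These results concern a single target. With several targets, central limit theorems hold on the event of convergence [10, 7]. We locate the confidence level at which the Gaussian description fails, and find what replaces it.

**Unstable equilibria.** Pemantle [16] and Brandière and Duflo [5] proved that SA avoids unstable equilibria almost surely. We borrow their idea of measuring the distance to the stable manifold, as well as Benaïm's pseudo-trajectory viewpoint [4]. For small-noise diffusions, long stays near an unstable equilibrium are studied by Bakhtin and Chen [3]. The sum of the unstable eigenvalues appears as the cost of occupying a critical point in the work of Di Gesù and Mariani [8]. That local rate is therefore not new. We prove it for SA with martingale noise and determine its effect on the average.

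**Large deviations.** Sample-path results for SA [11] and for constant-step SGD [2] price motion against the mean flow, at the speed of the inverse step size. The deviations that matter here follow the flow and cost nothing at that speed. Tail bounds for gradient norms [9] do not distinguish stable from unstable critical points. The competition between the two terms of (2) resembles Nagaev's theorem for sums of Weibull-type variables [15], although our noise may be bounded.

## 3. Stochastic Approximation with Several Fixed Points

Fix $\alpha>0$, $h\ge1$ and $\xi\in(1/2,1)$. Put $b(x)=\bar F(x)-x$ and $\zeta_{k+1}=F(x_k,w_{k+1})-\bar F(x_k)$. Then (1) becomes
$$x_{k+1}=x_k+\alpha_k\big(b(x_k)+\zeta_{k+1}\big).$$
Let $\mathcal F_k$ be the history up to time $k$, and let $\varphi_t$ be the flow of $\dot x=b(x)$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for its open balls.

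Let $\mathcal Z$ be the set of fixed points. For $z\in\mathcal Z$, put $J_z=Db(z)$, and let $\lambda_z$ be the sum of the positive real parts of the eigenvalues of $J_z$, counted with multiplicity. We call $z$ a *sink* if $\lambda_z=0$ and a *saddle* otherwise, so sources count as saddles. We write $z\succ z'$ if a finite nonempty chain of nonconstant orbits, each joining two fixed points, leads from $z$ to $z'$.

## 4. Main Result

**Assumption 4.1.**

1. The field $b$ is $C^2$ and Lipschitz, and $\langle b(x),x\rangle\le C-c|x|^2$ for some $C,c>0$.
2. The set $\mathcal Z$ is finite and contains a saddle, and no $J_z$ has an eigenvalue on the imaginary axis.
3. Every forward orbit converges to a fixed point, and $z\succ z$ holds for no $z$.

Given the first two parts, the third holds whenever some continuous function decreases strictly along nonconstant orbits. This includes gradient fields and preconditioned gradient fields. No transversality is required.

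**Assumption 4.2.**

1. The vector $x_0$ is subgaussian, and $\mathbb E[e^{\langle v,\zeta_{k+1}\rangle}\mid\mathcal F_k]\le e^{\sigma^2|v|^2/2}$ for all $v$ and $k$.
2. We have $\mathbb E[\zeta_{k+1}\zeta_{k+1}^\top\mid\mathcal F_k]=\Sigma(x_k)$, where $\Sigma$ is continuous and positive definite.
3. For all large $k$, the support of $x_k$ contains $\mathcal Z$.

**Remark.** The last condition is used only for lower bounds. It holds if the conditional law of the noise has full support. It also holds for additive i.i.d. noise, even discrete, when $x_0$ is independent of the noise with full support and $\alpha_0\operatorname{Lip}(b)<1$. In that case every update is a homeomorphism.

Under these assumptions, $x_k$ converges almost surely to a sink $x_\infty$ (Lemma B.6). For a sink $a$, define
$$\Gamma_a=J_a^{-1}\Sigma(a)J_a^{-\top},\qquad |g|_a^2=g^\top\Gamma_a^{-1}g .$$

A *route* to $a$ consists of saddles $s_1\succ\dots\succ s_l\succ a$, with $l\ge0$, and real times $0=u_0\le u_1\le\dots\le u_l$. We identify it with the function $\gamma$ that equals $s_j$ on $[u_{j-1},u_j)$ and $a$ on $[u_l,\infty)$. Its cost and displacement are
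$$I(\gamma)=\alpha\int_0^\infty\lambda_{\gamma(u)}u^{-\xi}\,du,\qquad D_k(\gamma)=\int_0^k(\gamma(u)-a)\,du .$$
The errors that can be produced with budget $L$ form the set
$$\mathcal R_a(k,L)=\left\{\frac{D_k(\gamma)}k+\frac g{\sqrt k}\ :\ \gamma\text{ a route to }a,\ \ I(\gamma)+\tfrac12|g|_a^2\le L\right\}.$$
The largest of them have size comparable to
$$\varepsilon(k,L)=\sqrt{L/k}+\min\{L^p/k,\,1\}.$$

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, let $L=L_k\to\infty$ with $L=o(k^\xi)$. For every $\eta\in(0,1)$, the following hold for all large $k$.*

*(i) With probability at least $1-e^{-(1-\eta)L}$, the error $y_k-x_\infty$ is within $\eta\,\varepsilon(k,L)$ of $\mathcal R_{x_\infty}(k,L)$.*

*(ii) For every sink $a$ and every $y\in\mathcal R_a(k,L)$,*
$$\mathbb P\big(x_\infty=a,\ |y_k-a-y|\le\eta\,\varepsilon(k,L)\big)\ge e^{-(1+\eta)L}.$$

Appendix A.1 contains the proof. If we give up the sharp constant, the upper bound extends to every horizon and confidence level.

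**Theorem 4.2.** *Under the same assumptions there is a constant $C$ such that, for all $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|y_k-x_\infty|\le C\,\varepsilon\big(k,\log(e/\delta)\big).$$

See Appendix A.2 for the proof.

### 4.1 The Three Regimes of the Tail

Let $q_k(\delta)$ be the smallest $q$ with $\mathbb P(\|y_k-x_\infty\|_c>q)\le\delta$. Define
$$\kappa_a(v)=\max\{\langle v,D_\infty(\gamma)\rangle:\ \gamma\text{ a route to }a,\ I(\gamma)\le1\}.$$

**Corollary 4.3.** *If $L=\log(1/\delta)\to\infty$ and $L=o(k^\xi)$, then*
$$q_k(\delta)\sim\max_a\ \max_{y\in\mathcal R_a(k,L)}\|y\|_c .$$
*If also $L=o(k^{1-\xi})$, the right side equals (2) for large $k$.*

This is proved in Appendix A.3. Let $\bar v$ and $\kappa$ be the maxima of $v^\top\Gamma_av$ and $\kappa_a(v)$ over sinks $a$ and $\|v\|_c^*\le1$. The corollary gives three regimes.

| Range of $L=\log(1/\delta)$ | Asymptotic value of $q_k(\delta)$ |
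|---|---|
| $1\ll L\ll k^{(1-\xi)/(1+\xi)}$ | $\sqrt{2\bar vL/k}$ |
| $k^{(1-\xi)/(1+\xi)}\ll L\ll k^{1-\xi}$ | $\kappa L^{p}/k$ |
| $k^{1-\xi}\ll L\ll k^{\xi}$ | $\max_{s\succ a,\ a\text{ a sink}}\lVert s-a\rVert_c$ |

Only the first row involves the noise. In particular, replacing each evaluation by a mini-batch of any fixed size leaves the other two rows unchanged.

The Gaussian value remains exact up to a constant multiple of $k^{(1-\xi)/(1+\xi)}$. Indeed, $\sqrt{1-t}\le1-t/2$ and $t^p\le t$, so (2) equals $\sqrt{2\bar vL/k}$ whenever $\kappa L^p/k\le\frac12\sqrt{2\bar vL/k}$.

### 4.2 Comparison with the General-Purpose Bound

Suppose there is only one sink $x^*$. The main theorem of [12] takes as input a bound $\|x_i-x^*\|_c^2\le\alpha_if(\delta,k)$, valid for all $i\le k$ with probability $1-\delta$. For a nonlinear operator, its bound on the squared error contains a multiple of $f^2/k^{2\xi}$.

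Let $1\ll L\le k^{1-\xi}$. By Lemma B.4(a), with probability greater than $\delta$ an iterate with index of order $L^p$ lies next to a saddle. Every valid input therefore has $f\ge cL^{p\xi}$, and the resulting error bound is at least of order $(L^p/k)^\xi$. The correct term is $L^p/k$.

For the exponent $\xi=2/3$ suggested in [12], the general-purpose bound can be subgaussian only up to $L\asymp k^{1/9}$. The true threshold is $L\asymp k^{1/5}$.

### 4.3 One Saddle versus Several

A route of cost one through a single saddle $s$ has displacement $\big(\frac{1-\xi}{\alpha\lambda_s}\big)^p(s-a)$. Such routes are not always optimal.

Suppose that $s_1\succ s_2\succ a$ are the only fixed points, that $s_j-a=d_je$ for a unit vector $e$ and $d_j>0$, and that
$$d_1/d_2<\lambda_{s_1}/\lambda_{s_2}<1 .$$
We must maximize $d_2u_2-(d_2-d_1)u_1$ with $\lambda_{s_2}u_2^{1-\xi}-(\lambda_{s_2}-\lambda_{s_1})u_1^{1-\xi}$ held fixed. Along this constraint the derivative in $u_1$ is
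$$d_2(1-\lambda_{s_1}/\lambda_{s_2})(u_2/u_1)^\xi-(d_2-d_1).$$
Hence the maximum is attained at
$$\Big(\frac{u_1}{u_2}\Big)^\xi=\frac{1-\lambda_{s_1}/\lambda_{s_2}}{1-d_1/d_2}\in(0,1).$$
The run waits at the cheaper saddle until the steps have shrunk, and then moves to the saddle that harms the average more.

This configuration occurs in the plane. Take $b=-\omega\nabla U$, where $U(x)=(|x|^2-1)^2/4-\langle x,e\rangle/10$ and $\omega$ is smooth, positive and equal to $|x|^{-2}$ for large $|x|$. There are three collinear fixed points: a source $s_1$, a saddle $s_2$ and a sink $a$. The values $\omega(s_j)$ set the rates $\lambda_{s_j}$ freely.

## 5. Application to Noisy Power Iteration

Let $M$ be symmetric with eigenvalues $\mu_1>\dots>\mu_d>1$, $d\ge2$, and orthonormal eigenvectors $e_j$. Consider
$$\bar F(x)=\frac{Mx}{\sqrt{1+|x|^2}},$$
with any noise satisfying Assumption 4.2.

**Corollary 5.1.** *In the Euclidean norm, if $k^{(1-\xi)/(1+\xi)}\ll\log(1/\delta)\ll k^{1-\xi}$, then*
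$$q_k(\delta)\sim\frac{\sqrt{\mu_1^2+\mu_2^2-2}}{k}\left(\frac{(1-\xi)\,\mu_2\log(1/\delta)}{\alpha(\mu_1-\mu_2)}\right)^{1/(1-\xi)}.$$

The computation is in Appendix A.4.

## 6. Conclusion

Unstable fixed points govern the tail of the Polyak average beyond $\log(1/\delta)\asymp k^{(1-\xi)/(1+\xi)}$. To leading order, their contribution can be computed from the mean field alone. Our sharp constants are asymptotic for a fixed problem, and the constant in Theorem 4.2 is not explicit. We have not treated degenerate noise, periodic orbits, or $\xi\le1/2$, where motion against the flow is no longer negligible.

## Appendix A. Proofs of Main Results

The *flow time* of index $i$ is
$$T_i=\sum_{j<i}\alpha_j=\alpha p\,i^{1-\xi}+O(1).$$
We write $\mathcal A_n(a,r)$ for the event that $x_i\in B(a,r)$ for all $i\ge n$. The lemmas used here are in Appendix B.

### A.1 Proof of Theorem 4.1

Put $m=\min\{L^p,k\}$ and $\varepsilon=\varepsilon(k,L)$, so that $k\varepsilon=\sqrt{kL}+m$. Since $p\xi>1$ and $L=o(k^\xi)$, we have $m^\xi/L\to\infty$.

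Fix a small $\nu>0$. Take $r\le\nu$ so small that Lemmas B.3, B.5 and B.7 apply with tolerance $\nu$, and put $n=\lceil\nu m\rceil$. In this proof, $C$ does not depend on $\nu$ or $r$. We call an event *negligible* if its probability is $o(e^{-2L})$.

By Lemmas B.1(a) and B.5, outside a negligible event the conclusions of Lemma B.5 hold from index $n$, and
$$\sum_{i<n}|x_i|\le C\nu m.\tag{3}$$

For $n\le N\le\min\{k,Cm\}$, apply Lemma B.7(a) with $t=3L$. Outside an event of probability $O(e^{-3L})$, on $\mathcal A_N(a,r)$ we have
$$\sum_{i=N}^k(x_i-a)=\sqrt k\,\hat g_N+o(k\varepsilon),\qquad \hat g_N=-\frac1{\sqrt k}\sum_{j=N+1}^kJ_a^{-1}\zeta_j.\tag{4}$$
Here we used $N^\xi=o(m)$ and $k^{1-\xi}+L=o(\sqrt{kL})$. There are $e^{o(L)}$ choices of $(a,N)$, so (4) holds for all of them outside a negligible event. For $N>k$ it holds trivially, with $\hat g_N=0$.

**Part (i).** Lemma B.5 provides a chain $z_1\succ\dots\succ z_l$ and visits $[n_j^-,n_j^+)$. Almost surely $z_l=x_\infty$, which we denote by $a$. Put $N=n_l^-$.

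By Lemma B.6 with radius $r'$, we have $N\le CL^p$ outside a negligible event. The *record* $(z_j,n_j^-,n_j^+)_{j\le l}$ then takes at most $e^{o(L)}$ values. Fix one value, and let $\gamma$ be the route through $z_1,\dots,z_{l-1}$ with $u_j=n_j^+$.

Let $H\in\mathcal F_N$ be the event that $x_i\in B(z_j,r)$ for $n_j^-\le i<n_j^+$ and all $j<l$. The gaps between visits have bounded flow time, while $T_n\le C\nu^{1-\xi}L$ and $T_N\le CL$. Applying Lemma B.3 to each visit in turn gives
$$\mathbb P(H)\le e^{o(L)}\exp\Big(-\sum_{j<l}(\lambda_{z_j}-\nu)(T_{n_j^+}-T_{n_j^-})\Big)\le\exp\big(-I(\gamma)+C\nu^{1-\xi}L\big).$$

At most $Cm$ indices satisfy both $i<N$ and $i\le k$. Those below $n$ are handled by (3). The gaps contain $O(m^\xi)$ of them, and the iterates there are bounded. At all the others, $|x_i-\gamma(i)|\le r$. Therefore
$$\Big|\sum_{i<N,\ i\le k}(x_i-a)-D_k(\gamma)\Big|\le C\nu m.\tag{5}$$

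By (4) and (5), the error is within $C\nu\varepsilon$ of $\mathcal R_a(k,L)$ unless $\frac12|\hat g_N|_a^2>L-I(\gamma)$. By Lemma B.7(b), this inequality holds together with $H$ and $\mathcal A_N(a,r)$ with probability at most
$$O(1)\,\mathbb P(H)\,e^{-(1-\nu)(L-I(\gamma))_+}\le\exp\big(-L+C\nu^{1-\xi}L\big).$$
Summing over records and taking $\nu$ small proves (i).

**Part (ii).** It suffices to treat an arbitrary sequence of targets $y=D_k(\gamma)/k+g/\sqrt k$ with $I(\gamma)+\frac12|g|_a^2\le L$. By passing to subsequences, we may assume that $a$ is fixed and that $m/k$ converges. The cost bound gives $u_l\le CL^p$.

We prescribe the run using Lemma B.4, whose terminology we adopt. At a fixed large index, the iterate is at the first point of the chain with positive probability, by Assumption 4.2(3). Then proceed as follows.

1. For $j=1,\dots,l$, hold at $s_j$ until the index is at least $u_j$, and travel to the next point of the chain.
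2. Hold at $a$ until the index is at least $m$.

A holding stage is skipped if its deadline has already passed. All stages have deterministic endpoints, and the last ends at an index $N\in[m,CL^p]$.

Let $H\in\mathcal F_N$ be the event that the prescription succeeds. The holding stage at $s_j$ starts no earlier than $u_{j-1}$ and ends within one block of $u_j$. The journeys together have probability $e^{-o(L)}$. Hence
$$\mathbb P(H)\ge\exp(-I(\gamma)-C\nu L).$$

Journeys and overshoots occupy $O(m^\xi\log m)$ of the indices up to $k$. By Lemma B.5(a), outside a negligible event every successful holding block that starts after $n$ stays within $r$ of its fixed point. Together with (3), this gives (5) on $H$.

Suppose $m/k\to0$. Then $m=L^p$ and $N=o(k)$. By Lemma B.7(c), conditionally on $H$, the events $\mathcal A_N(a,r)$ and $|\hat g_N-g|\le\nu\sqrt L$ both hold with probability at least $\exp(-\frac12|g|_a^2-\nu L)$. Now (4) and (5) give $|y_k-a-y|\le C\nu\varepsilon$.

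Suppose instead that $m/k$ has a positive limit. We may take $r$ smaller than $\nu$ times that limit. By (7) below, $\mathcal A_N(a,r)$ has conditional probability tending to one. On this event $\sum_{i=N}^k|x_i-a|\le rk\le C\nu m$. Also $g/\sqrt k=o(\varepsilon)$, so (5) gives the same bound on $|y_k-a-y|$.

In both cases $x_\infty=a$. After removing the negligible events, the probability is at least $e^{-(1+C\nu)L}$. Take $\nu$ small. ∎

### A.2 Proof of Theorem 4.2

Let $L=\log(e/\delta)$. By enlarging $C$, we may assume that $L$ is large. Fix a small $r$. By Lemma B.6, there is $N=\lceil CL^p\rceil$ such that $\mathcal A_N(x_\infty,r)$ fails with probability at most $e^{-2L}$. Each estimate below also fails with probability $O(e^{-2L})$.

If $k\le N$, Lemma B.1(a) and the Cauchy–Schwarz inequality give
$$|y_k-x_\infty|\le C(1+\sqrt{L/k})\le C\varepsilon(k,L).$$

If $k>N$, the same lemma gives $\sum_{i<N}|x_i-x_\infty|\le CN$. For every sink, $|\hat g_N|\le C\sqrt L$ by subgaussianity. Lemma B.7(a) then bounds the norm of the remaining sum by $C(\sqrt{kL}+L^p)$. Dividing by $k+1$ finishes the proof. ∎

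### A.3 Proof of Corollary 4.3

Let $Q(L)$ be the right side of the claimed equivalence. Every saddle has a nonconstant orbit leaving it, so by Assumption 4.1(3) it lies above some sink. Comparing with single-saddle routes and with the trivial route shows that $Q(L)\asymp\varepsilon(k,L)$.

Multiplying the times of a route by $w^p$, and $g$ by $\sqrt w$, multiplies the total cost by $w$. For $w$ near one, this moves the corresponding point of $\mathcal R_a$ by at most $C|w-1|\,\varepsilon(k,L)$. Thus $Q((1\pm2\eta)L)=(1+O(\eta))Q(L)$.

Apply Theorem 4.1(i) with budget $(1+2\eta)L$, and (ii) with budget $(1-2\eta)L$. For small $\eta$ this gives $q_k(\delta)=(1+O(\eta))Q(L)$.

If $L=o(k^{1-\xi})$, all routes of cost at most $L$ end before $k$. By the same scaling, the maximum of $\langle v,D_k(\gamma)\rangle$ under $I(\gamma)\le tL$ is $\kappa_a(v)(tL)^p$. The maximum of $\langle v,g\rangle$ under the remaining budget is $\sqrt{2(1-t)L\,v^\top\Gamma_av}$. Duality of norms gives (2). ∎

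### A.4 Proof of Corollary 5.1

The operator and its derivative are bounded. Moreover, $b=-M\nabla U$ for $U(x)=\frac12x^\top M^{-1}x-\sqrt{1+|x|^2}$, so $U$ decreases strictly along nonconstant orbits.

The fixed points are $0$ and $\pm z_j$, where $z_j=\sqrt{\mu_j^2-1}\,e_j$. The Jacobian of $b$ at $0$ is $M-I$. At $\pm z_j$ its eigenvalues are $\mu_i/\mu_j-1$ for $i\ne j$, and $\mu_j^{-2}-1$. Hence Assumption 4.1 holds, and the sinks are $\pm z_1$.

Among all saddles, $z_2$ has the smallest rate, $\mu_1/\mu_2-1$. It also has the largest distance to a sink, $\sqrt{\mu_1^2+\mu_2^2-2}$, and it lies above one of the two sinks. The route through $z_2$ alone therefore attains $\kappa$. Apply Corollary 4.3. ∎

## Appendix B. Technical Lemmas

**Lemma B.1.** *There are $R,r_0,C,c>0$ such that, for $t\ge0$:*

*(a) For $n\ge1$,*
$$\mathbb P(|x_n|>R)\le Ce^{-cn^\xi},\qquad \mathbb P\Big(\sum_{i\le n}|x_i|^2>C(n+t)\Big)\le Ce^{-t}.$$

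*(b) For a sink $a$, large $n$ and $k\ge n$,*
$$\mathbb P\Big(\mathcal A_n(a,r_0),\ \sum_{i=n}^k|x_i-a|^2>C(n^\xi+k^{1-\xi}+t)\ \Big|\ \mathcal F_n\Big)\le e^{-t}.$$

*Proof.* Suppose that, for a point $z$, a matrix $P\succ0$ and a number $K\ge0$, we have on some region
$$\langle b(x),P(x-z)\rangle\le K-c|x-z|^2,\qquad |b(x)|^2\le C(K+|x-z|^2).$$
This holds globally with $z=0$ and $P=I$. By the Lyapunov equation, it also holds near $z=a$ with $K=0$.

Put $V(x)=\langle x-z,P(x-z)\rangle$. Then
$$\frac{V(x_{i+1})}{\alpha_i}\le\frac{V(x_i)}{\alpha_i}+2\langle P(x_i-z),b(x_i)+\zeta_{i+1}\rangle+C\alpha_i\big(|b(x_i)|^2+|\zeta_{i+1}|^2\big).$$
For small $\theta>0$, Cauchy–Schwarz bounds the conditional log-moment generating function of the two noise terms at $\theta$ by $C\theta^2|x_i-z|^2+C\theta\alpha_i$. Also $\alpha_i^{-1}-\alpha_{i-1}^{-1}\to0$. So there is $i_0$ such that, for all small $\theta$, the variables $W_i=\exp(\theta V(x_i)/\alpha_{i-1})$ satisfy
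$$\mathbb E[W_{i+1}\mid\mathcal F_i]\le W_i\exp\big(\theta[C(K+\alpha_i)-c|x_i-z|^2]\big)\tag{6}$$
whenever $i\ge i_0$ and $x_i$ lies in the region.

In the global case, $x_0,\dots,x_{i_0}$ are subgaussian, so $\mathbb EW_{i_0}<\infty$ for small $\theta$. Splitting according to the size of $|x_i|$ in (6) gives $\mathbb EW_{i+1}\le\frac12\mathbb EW_i+e^{C/\alpha_i}$. Hence $\mathbb EW_n\le Ce^{C/\alpha_n}$, which proves the first bound for large $R$.

Dividing $W_i$ by the product of the preceding exponential factors in (6) gives a supermartingale, stopped on leaving the region. Markov's inequality gives the other two bounds. For (b), start at index $n$, where $\log W_n\le Cn^\xi$ on $\{x_n\in B(a,r_0)\}$. ∎

We enlarge $R$ so that $B(0,R)$ contains the unit balls around all fixed points.

For fixed $\tau>0$, the *block* starting at $i$ ends at the first index $i'$ with $T_{i'}\ge T_i+\tau$. Put
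$$\Delta_i=\frac{x_{i'}-\varphi_{T_{i'}-T_i}(x_i)}{\sqrt{\alpha_i}} .$$
The next lemma is the usual diffusion approximation.

**Lemma B.2.** *Uniformly over histories with $x_i$ in a compact set, each conditional moment of $\Delta_i$ is bounded. As $i\to\infty$, its conditional law approaches $\mathcal N(0,\Xi_\tau(x_i))$ uniformly in the bounded Lipschitz metric, where*
$$\Xi_\tau(x)=\int_0^\tau D\varphi_{\tau-t}(\varphi_tx)\,\Sigma(\varphi_tx)\,D\varphi_{\tau-t}(\varphi_tx)^\top dt\succ0 .$$

*Proof.* For $i\le j\le i'$, let $\bar x_j=\varphi_{T_j-T_i}(x_i)$ and $E_j=(x_j-\bar x_j)/\sqrt{\alpha_i}$. Gronwall's inequality gives
$$\max_j|E_j|\le C\sqrt{\alpha_i}+\frac C{\sqrt{\alpha_i}}\max_j\Big|\sum_{l=i}^{j-1}\alpha_l\zeta_{l+1}\Big| .$$
The right side has uniformly subgaussian tails, because $\sum_l\alpha_l^2\le C\alpha_i$ on the block. This proves the moment bounds. It also justifies the linearization
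$$E_{j+1}=(I+\alpha_jDb(\bar x_j))E_j+\frac{\alpha_j}{\sqrt{\alpha_i}}\zeta_{j+1}+\alpha_j\,o_{\mathbb P}(1),$$
with a remainder that is uniform on the block.

Take any sequence of histories with $x_i\to x$. Since $\alpha_j/\alpha_i\to1$ on the block, $E_{i'}$ is, up to $o_{\mathbb P}(1)$, a martingale sum whose predictable covariance tends to $\Xi_\tau(x)$ in probability. The sum of the third absolute moments of its increments is $O(\sqrt{\alpha_i})$. The martingale central limit theorem applies, and compactness gives uniformity. ∎

**Lemma B.3.** *For a saddle $s$ and $\nu>0$, there are $r,C>0$ such that, for all large $i$ and all $j\ge i$,*
$$\mathbb P(x_i,\dots,x_j\in B(s,r)\mid\mathcal F_i)\le j^C\exp\big(-(\lambda_s-\nu)(T_j-T_i)\big).$$

*Proof.* Write $J=J_s$ and $\lambda=\lambda_s$, and let $\Pi$ be the spectral projection onto the unstable subspace $E^u$. The local stable manifold is the graph of a $C^1$ map $\psi$ from the stable subspace to $E^u$, with $\psi(0)=0$ and $D\psi(0)=0$. Define
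$$\pi(x)=\Pi(x-s)-\psi\big((I-\Pi)(x-s)\big),\qquad Y_i=\pi(x_i)/\sqrt{\alpha_i}.$$
Then $D\pi(s)=\Pi$. The point $x-\pi(x)$ lies on the stable manifold, so $\pi$ vanishes along its forward orbit.

Fix $\tau\ge1$ and let $A=e^{\tau J}|_{E^u}$, so that $\det A=e^{\lambda\tau}$. When $x_i,x_{i'}\in B(s,r)$, the mean value theorem gives
$$Y_{i'}=A(Y_i+\tilde\Delta_i)+o(1)(|Y_i|+|\Delta_i|),\qquad\tilde\Delta_i=A^{-1}\Pi\Delta_i,$$
where $o(1)$ refers to $r\to0$ and $i\to\infty$. By Lemma B.2, in the same limit $\tilde\Delta_i$ tends in law to a centered Gaussian vector $Z$ on $E^u$ with covariance
$$\int_0^\tau e^{-tJ}\Pi\Sigma(s)\Pi^\top e^{-tJ^\top}dt .$$
This covariance is bounded above and below on $E^u$, uniformly in $\tau\ge1$.

Choose $\beta>d$ so large that $\|A^{-1}\|^\beta\le Ce^{-\lambda\tau}$ for all $\tau$, and put $f(y)=(1+|y|)^{-\beta}$. We claim that
$$\mathbb Ef(A(y+Z))\le Ce^{-\lambda\tau}f(y),$$
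with $C$ independent of $\tau$ and $y$. On $\{|y+Z|\le(1+|y|)/2\}$, the density of $Z$ is at most $Cf(y)$, and $\int_{E^u}f(Az)\,dz=Ce^{-\lambda\tau}$. On the complement, $f(A(y+Z))\le(2\|A^{-1}\|)^\beta f(y)$. This proves the claim.

We now transfer it to the iterates. Suppose $|Y_i|>K\ge1$. By the moment bounds, $|\Delta_i|+|\tilde\Delta_i|\le|Y_i|/4$ outside an event of conditional probability at most $C_\tau|Y_i|^{-\beta-1}$. When this inequality holds and $x_{i'}\in B(s,r)$, we get $|A^{-1}Y_{i'}|\ge|Y_i|/2$, and so $f(Y_{i'})\le Ce^{-\lambda\tau}f(Y_i)$. Choose $K\ge C_\tau e^{\lambda\tau}$ to absorb the exceptional event. For $|Y_i|\le K$, use the claim and the uniform convergence in law.

Thus, for small $r$ and large $i$, on $\{x_i\in B(s,r)\}$,
$$\mathbb E\big[f(Y_{i'})\mathbf 1\{x_{i'}\in B(s,r)\}\mid\mathcal F_i\big]\le C_1e^{-\lambda\tau}f(Y_i),$$
where $C_1$ does not depend on $\tau$.

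There are at least $(T_j-T_i)/(\tau+1)-1$ complete blocks between $i$ and $j$. Inside the ball and up to index $j$, we have $cj^{-\beta}\le f(Y_l)\le1$. Iterate the last inequality, with $\tau$ chosen so that $(\lambda\tau-\log C_1)/(\tau+1)\ge\lambda-\nu$. ∎

Say that the iterate is *at* $z$ at index $i$ if $|x_i-z|<\sqrt{\alpha_i}$.

**Lemma B.4.** *(a) (Holding.) For $\nu>0$ there is a block length $\tau$ with the following property. If $i$ is large and the iterate is at $z\in\mathcal Z$, then it is at $z$ at index $i'$ with conditional probability at least $e^{-(\lambda_z+\nu)\tau}$.*

*(b) (Travelling.) Let $z\succ z'$. For large $i$ there is a deterministic $j=i+O(i^\xi\log i)$ such that an iterate at $z$ at index $i$ is at $z'$ at index $j$ with conditional probability at least $i^{-C}$.*

*Proof.* (a) Let $J=J_z$ and $y=(x_i-z)/\sqrt{\alpha_i}$. By Lemma B.2, the law of $(x_{i'}-z)/\sqrt{\alpha_{i'}}$ approaches $\mathcal N(e^{\tau J}y,\Xi)$ uniformly in $|y|\le1$, where
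$$\Xi=\int_0^\tau e^{tJ}\Sigma(z)e^{tJ^\top}dt .$$
Let $\tau\ge1$. Restricting the integral to $[0,1]$ and to $[\tau-1,\tau]$ gives $\Xi\succeq cI$ and $\Xi\succeq ce^{\tau J}e^{\tau J^\top}$.

Let $\Pi$ be the unstable projection, which is zero for a sink. The matrix $S=e^{-\tau J}\Pi+I-\Pi$ has determinant $e^{-\lambda_z\tau}$, and $S\Xi S^\top$ is bounded uniformly in $\tau$. Hence $\det\Xi\le Ce^{2\lambda_z\tau}$.

The limiting density on the unit ball is therefore at least $ce^{-\lambda_z\tau}$, with $c$ independent of $\tau$. Take $\tau$ large.

(b) It suffices to treat one connecting orbit. Use blocks with $\tau=1$. Suppose that the iterate is at a point $w$ of a fixed compact set, and that $|w'-\varphi_{T_{i'}-T_i}(w)|\le C\sqrt{\alpha_i}$. By Lemma B.2, it is at $w'$ at the end of the block with conditional probability at least some $c>0$.

By hyperbolicity, the orbit approaches its endpoints exponentially fast. So a segment of flow time $O(\log i)$ leads from within $\alpha_i$ of $z$ to within $\alpha_i$ of $z'$. Follow this segment block by block, using $z$ as the first point and $z'$ as the last. This takes $O(i^\xi\log i)=o(i)$ iterations, and succeeds with probability at least $c^{O(\log i)}$. ∎

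Let $G_n(\rho)$ be the event that
$$\Big|\sum_{l=i}^{j-1}\alpha_l\zeta_{l+1}\Big|\le\rho\quad\text{whenever }n\le i<j\text{ and }T_j-T_i\le2 .$$

**Lemma B.5.** *For each $\rho>0$, we have $\mathbb P(G_n(\rho)^c\mid\mathcal F_n)\le Ce^{-cn^\xi}$. Given $\tau>0$ and a small $r>0$, there are $r'\in(0,r)$ and $\rho,K>0$ such that, for large $n$, the following hold on $G_n(\rho)\cap\{|x_n|\le R\}$.*

*(a) The iterates after $n$ stay in a fixed compact set. Also $|x_j-\varphi_{T_j-T_i}(x_i)|\le r/2$ whenever $n\le i\le j$ and $T_j-T_i\le\tau+1$.*

*(b) There are a chain $z_1\succ\dots\succ z_l$ and indices*
$$n=n_0^+\le n_1^-<n_1^+\le\dots\le n_l^-<n_l^+=\infty$$
*such that $x_i\in B(z_j,r)$ during the visit $[n_j^-,n_j^+)$, and $T_{n_j^-}-T_{n_{j-1}^+}\le K$. Every $i\ge n$ with $\operatorname{dist}(x_i,\mathcal Z)<r'$ belongs to a visit.*

No point lies below a sink. Consequently, for a sink $a$,
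$$\mathbb P(\mathcal A_n(a,r)^c\mid\mathcal F_n)\le Ce^{-cn^\xi}\quad\text{on }\{x_n\in B(a,r')\}.\tag{7}$$

*Proof.* For fixed $i$, the maximal inequality for subgaussian martingales bounds the failure probability by $2d\,e^{-c\rho^2/\alpha_i}$. Sum this over $i\ge n$.

Part (a) follows from Gronwall's inequality. For boundedness, note that for $t\in[1,2]$ the map $\varphi_t$ sends a large ball into a strictly smaller one. The same argument shows that the iterates approximate the flow arbitrarily well over any bounded flow time, as $\rho\to0$ and $n\to\infty$.

For (b), take $r$ so small that the closed balls $\bar B(z,r)$ are disjoint, and that a backward orbit contained in one of them converges to its center. We claim that the following holds for small $r',\rho$ and large $n$:

> If $x_i\in B(z,r')$ and $x_j\in B(z',r')$, where $n\le i<j$, and the run leaves $B(z,r)$ during $(i,j]$, then $z\succ z'$.

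Otherwise, take a sequence of counterexamples with $r',\rho\to0$, $n\to\infty$ and fixed $z,z'$. Let $e$ be the first exit index. Then $T_e-T_i\to\infty$. A subsequential limit $w\ne z$ of $x_e$ therefore has its backward orbit in $\bar B(z,r)$. Its forward orbit tends to a fixed point $z''$ with $z\succ z''$.

Since $w$ is not a fixed point, $T_j-T_e\to\infty$. Hence there are indices between $e$ and $j$ at which the iterates tend to $z''$. If the run stays in $B(z'',r)$ from those indices until $j$, then $z'=z''$. If not, repeat the argument from $z''$. There are no cycles, so this ends after finitely many rounds with $z\succ z'$, a contradiction.

Fix such an $r'$. By compactness, every orbit starting in our compact set comes within $r'/2$ of $\mathcal Z$ in bounded time. After decreasing $\rho$ and increasing $n$, the run therefore comes within $r'$ of $\mathcal Z$ in flow time at most $K$, from any starting index.

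Let $n_j^-$ be the first such index from $n_{j-1}^+$ on, and let $z_j$ be the fixed point reached. Let $n_j^+$ be the next exit from $B(z_j,r)$. The claim gives $z_j\succ z_{j+1}$, so the construction terminates. ∎

**Lemma B.6.** *The iterates converge almost surely to a sink $x_\infty$. There is $c_0>0$ such that, for every $r>0$ and all large $n$,*
$$\mathbb P\big(\mathcal A_n(x_\infty,r)^c\big)\le e^{-c_0n^{1-\xi}}.$$

*Proof.* We may assume that $r$ is small. By Lemmas B.1 and B.5, the iterates almost surely end up within $r$ of one fixed point. By Lemma B.3, that point is not a saddle. Since $r$ is arbitrary, the iterates converge.

Now apply Lemma B.5 from index $\lfloor n/2\rfloor$. Its hypothesis fails with probability at most $Ce^{-cn^\xi}$, and $\xi>1-\xi$. If the last visit starts after $n$, then some visit to a saddle covers flow time at least $c'n^{1-\xi}$ before index $n$, where $c'$ does not depend on $r$. Apply Lemma B.3 with $\nu=\lambda_s/2$, and take a union bound over the saddle and the two endpoints. ∎

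**Lemma B.7.** *Let $a$ be a sink, let $n\le k$ be large, and write $\mathcal A=\mathcal A_n(a,r)$. Define $\hat g_n$ as in (4).*

*(a) Let $r\le r_0$ and $t\ge1$. Outside an event of conditional probability at most $Ce^{-t}$, on $\mathcal A$ we have*
$$\Big|\sum_{i=n}^k(x_i-a)-\sqrt k\,\hat g_n\Big|\le C(n^\xi+k^{1-\xi}+t)+\omega_k\sqrt{kt},$$
*where $\omega_k\to0$ is deterministic.*

*Now let $L\to\infty$, $L=o(k)$ and $\nu>0$. For small $r$ and large $k$:*

*(b) For $0\le t\le L$, we have $\mathbb P(\mathcal A,\ \frac12|\hat g_n|_a^2\ge t\mid\mathcal F_n)\le C_\nu e^{-(1-\nu)t}$.*

*(c) Suppose $n=o(k)$, $n^\xi/L\to\infty$ and $\frac12|g|_a^2\le L$. On $\{x_n\in B(a,r')\}$,*
$$\mathbb P\big(\mathcal A,\ |\hat g_n-g|\le\nu\sqrt L\mid\mathcal F_n\big)\ge\exp\big(-\tfrac12|g|_a^2-\nu L\big).$$

*Proof.* (a) Put
$$A_j=\sum_{i=j}^k\prod_{l=j}^{i-1}(I+\alpha_lJ_a),\qquad R_j=b(x_j)-J_a(x_j-a).$$
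Solving the linear recursion gives
$$\sum_{i=n}^k(x_i-a)=A_n(x_n-a)+\sum_{j=n}^{k-1}\alpha_jA_{j+1}(\zeta_{j+1}+R_j).$$
For a Hurwitz matrix and these step sizes, [17, Lemma 1] states that
$$\sup_{j\le k}\|\alpha_jA_j\|\le C,\qquad\sum_{j\le k}\|\alpha_jA_j+J_a^{-1}\|=o(k).$$
On $\mathcal A$, the first term is therefore $O(n^\xi)$. The terms containing $R_j=O(|x_j-a|^2)$ are bounded by Lemma B.1(b). Finally, since $\alpha_j/\alpha_{j+1}\to1$, the martingale $\sum_j(\alpha_jA_{j+1}+J_a^{-1})\zeta_{j+1}$ is subgaussian with variance proxy $o(k)$.

(b) Put $\chi_j=-J_a^{-1}\zeta_j$ and $\Lambda_j(v)=\log\mathbb E[e^{\langle v,\chi_j\rangle}\mid\mathcal F_{j-1}]$. When $x_{j-1}\in B(a,r)$, Assumption 4.2 gives
$$\Lambda_j(v)=\tfrac12v^\top\Gamma_av+o(1)|v|^2,\qquad\nabla\Lambda_j(v)=\Gamma_av+o(1)|v|,\tag{8}$$
uniformly as $r\to0$ and $v\to0$. The variable
$$\mathcal E(v)=\exp\Big(\sqrt k\,\langle v,\hat g_n\rangle-\sum_{j=n+1}^k\Lambda_j(v)\Big)$$
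has conditional mean one.

Take a finite set of unit vectors $e$ such that $\max_e\langle e,w\rangle\ge(1-\nu/3)|w|$ for every $w$. For each of them put $v=\sqrt{2t/k}\,\Gamma_a^{-1/2}e$. On the event in (b), (8) shows that one of these vectors satisfies
$$\log\mathcal E(v)\ge2(1-\nu/3)t-(1+\nu/3)t=(1-\nu)t .$$
Markov's inequality proves (b).

(c) Take $v=\Gamma_a^{-1}g/\sqrt k$, and let $\mathbb Q$ have density $\mathcal E(v)$ with respect to the conditional law given $\mathcal F_n$. Since $\Lambda_j\ge0$, subgaussianity gives $\mathbb E[\mathcal E(v)^2\mid\mathcal F_n]\le e^{CL}$. By Cauchy–Schwarz and (7), $\mathbb Q(\mathcal A)\to1$.

Under $\mathbb Q$, the vector $\chi_j$ has conditional mean $\nabla\Lambda_j(v)$ and bounded conditional variance. By (8), Chebyshev's inequality and $n=o(k)$, with $\mathbb Q$-probability at least $1/2$ the event $\mathcal A$ holds together with
$$|\hat g_n-g|\le o(1)\sqrt L,\qquad\log\mathcal E(v)\le\tfrac12|g|_a^2+o(1)L .$$
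Here $o(1)$ can be made arbitrarily small by taking $r$ small and then $k$ large. Changing back to the original measure proves (c). ∎
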